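# Exactly Normal Answers to Top-k Queries from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The top-k weight of a data set is the fraction of its records that carry one of the k most common values. The usual sample estimates of this weight are biased by an amount that depends on the unknown data, so the resulting confidence intervals are conservative. We ask whether this dependence can be removed altogether.

We show that it can, if the number of samples may be random. For every $k$ and $\epsilon\in(0,1]$ we give a procedure whose output is *exactly* normal, with mean equal to the top-k weight and variance $\epsilon^2$, on every distribution over a countable set of items. It draws more than $n$ samples with probability $O\big(\sqrt{k/(\epsilon^2n\ln 2k)}\big)$, and we prove that this tail is asymptotically optimal up to an absolute constant. A finite expected sample size is possible when the $k$th and $(k+1)$st items have different weights, and impossible when they have the same positive weight.

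The construction applies to any parameter that has sub-Gaussian estimators at the rate $n^{-1/2}$. It also yields a coin whose bias is exactly the top-k weight.

## 1 Introduction

A top-k query asks how much of a data set is taken up by its $k$ most common values, for instance what share of the packets on a link is addressed to the 100 busiest destinations. Often only random samples of the records are available. Cohen, Grossaug and Kaplan [CGK08] studied this setting and compared it with a *proportion* query, which asks for the share of a value named in advance. For a proportion the sample count is binomial, so its distribution is determined by the answer to the query. For the top-k weight, the distributions of the natural estimators depend on the whole data set. The top-k weight of the sample is biased up, and cross validation is biased down, both by unknown amounts.

The confidence bounds of [CGK08] therefore allow for a worst-case bias, and their experiments show the effect. With $k=100$ and a nominal error rate of $0.1$, their Naive lower bound on the top-k weight had observed error rate $0$ on all seven data sets. This suggests the following question.

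*Is there an estimator of the top-k weight whose error has the same known distribution on every data set, and how many samples does it need?*

We take the error distribution to be the normal distribution $\mathcal N(0,\epsilon^2)$. Such an estimator is unbiased, and the textbook interval around it fails with probability exactly $\delta$, for every $\delta$ and every data set. We will see that no fixed number of samples suffices, so we let the procedure decide when to stop. Let $N$ be the number of samples it draws, and let
$$\kappa=k/\ln(2k).$$

**Overview of our contributions.**

- **An exactly normal estimator:** We construct such an estimator with $\Pr\{N>n\}=O\big(\sqrt{\kappa/(\epsilon^2n)}\big)$ for all $n$ (Theorem 11). In particular, it uses $O(\kappa/\epsilon^2)$ samples with probability $0.99$. Nothing is assumed about the number of items or about ties. The main step is a general conversion of approximate estimators into exactly normal ones (Theorem 7).

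- **A reduction to proportions:** Lemma 5 of [CGK08] reduces proportion queries to top-1 queries. We give an exact reduction in the other direction, by flipping a coin whose bias is the top-k weight (Theorem 12). Both of the biased estimators above are used in the proof.

- **Optimality:** Both tail bounds are asymptotically tight, including the logarithm in $\kappa$ (Theorem 14).

- **Expected sample size:** Every exactly normal estimator has $E N=\infty$ on every distribution with a tie at rank $k$ (Theorem 15). A second, simpler estimator has $E N<\infty$ whenever there is a gap at rank $k$ (Theorem 5).

**Relation to previous work.** Hirano and Porter [HP12] showed that when the sample size is not random, a nondifferentiable parameter has no estimator that is locally unbiased or quantile-unbiased, even asymptotically. The top-k weight is nondifferentiable at ties. Random sample sizes are known to give exact error distributions for a normal mean [Ste45] and for a proportion [Hub17]. Both are linear parameters of small parametric models. Randomized telescoping sums [McL11, RG15] remove the bias of a convergent sequence of estimators, but do not prescribe the error distribution. We use such a sum inside our construction.

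Procedures that flip a coin of bias $f(p)$ using a coin of bias $p$ are called Bernoulli factories [KO94]. Nacu and Peres [NP05] obtained the tail $O(n^{-1/2})$ for Lipschitz $f$ bounded away from $0$ and $1$, and related moments of $N$ to derivatives of $f$. Holtz, Nazarov and Peres [HNP11] characterized Hölder classes by simulation rates. Paes Leme and Schneider [PS23] characterized the functions of finitely many coins that have a factory. These results concern a fixed number of parameters. Our bounds are uniform over all distributions on infinitely many items, where the top-k weight can be arbitrarily close to $0$ or equal to $1$, and they determine the dependence on $k$ and $\epsilon$.

The sample size $k/\log k$ is familiar from the approximate estimation of support size and of sorted distributions [VV11, HJW18], and from support size testing [FH25, Wan26]. Section 5 follows the usual plan of that literature, which is to approximate the parameter by one that has an unbiased estimator. We give a full proof because we need sub-Gaussian error at every accuracy on an unbounded domain.

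## 2 Preliminaries

Let $I$ be a distribution on a countable set of items, with weights $p_1\ge p_2\ge\cdots$, padded with zeros. We write $w(A)$ for the weight of a set $A$ and $W=p_1+\dots+p_k$ for the top-k weight. The *gap* is $\gamma=p_k-p_{k+1}$, and $I$ has a *tie* if $p_k=p_{k+1}>0$.

For a multiset $S$ of samples, $w(S,A)$ is the fraction of $S$ that lies in $A$. We let $T_k(S)$ be a set of $k$ most sampled items, or all sampled items if there are fewer, and put $\overline W_k(S)=w(S,T_k(S))$. We write $L=\ln(2k)$, so $\kappa=k/L\ge1$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. For a random variable $X$, $\|X\|_4=(EX^4)^{1/4}$.

If two weight vectors are at Euclidean distance $x$, then their $i$th largest entries differ by at most $x$ and their top-k weights by at most $\sqrt k\,x$. Let $\hat p$ be the vector of sample weights of a sample $S$ of size $s$, and let $\xi=\sqrt s\,\|\hat p-p\|_2$. A variance computation and the bounded differences inequality [McD89] give, for $\lambda,x\ge0$,
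$$E\xi^2\le1,\qquad Ee^{\lambda\xi}\le e^{\lambda+\lambda^2/4},\tag{1}$$
$$\Pr\{|\overline W_k(S)-W|>\sqrt{k/s}+x\}\le2e^{-2sx^2}.\tag{2}$$

### 2.1 Problem definition

A *procedure* draws independent samples from $I$ one at a time. It may use its own randomness, and it must stop with probability $1$ on every $I$. For $\epsilon\in(0,1]$, an *exactly normal estimator* is a procedure whose output has distribution $\mathcal N(W,\epsilon^2)$ on every $I$. A *top-k coin* is a procedure that outputs heads with probability $W$ on every $I$. We count samples only, and not arithmetic operations.

We say that a procedure has *cost* $t(n)$ if $E\min(N,n)\le t(n)$ for all $n>0$ and all $I$. This implies $\Pr\{N>n\}\le t(n)/n$. Suppose that a procedure makes an expected number of at most $R$ calls, each on fresh samples, to subroutines of cost $t(n)$. Then it has cost $R\,t(n)$. Indeed, $\min(\sum_iN_i,n)\le\sum_i\min(N_i,n)$, and whether a call is made is decided before that call starts.

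### 2.2 Operations on coins

An *$x$-coin* shows heads with probability $x$. A draw of a random variable $D\in[0,1]$ gives an $ED$-coin. Given an $x$-coin and a $y$-coin with $x+y>0$, we can flip a randomly chosen one of them, repeat until heads appears, and report which coin produced it. This *race* [DHKN17] is an $x/(x+y)$-coin, and it takes $2/(x+y)$ flips on average. Multiplying a bias by a known $\lambda\le1$ takes one flip. For larger $\lambda$ we use the following result.

**Lemma 1** (Huber [Hub16, Theorem 1]). *Let $\lambda>1$ and $\eta\in(0,1/2]$ be known. Given an $x$-coin with $0\le\lambda x\le1-\eta$, one can flip a $\lambda x$-coin using at most $9.5\lambda/\eta$ flips on average.*

The next lemma combines a race with Lemma 1, as is done for division in [PN26].

**Lemma 2.** *Let $\eta\in(0,1]$ be known. Given an $x$-coin and a $y$-coin with $y\le(1-\eta)x$, one can flip an $(x-y)$-coin using $O(1/\eta)$ flips on average.*

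*Proof.* Flip the $x$-coin, and output tails if it shows tails. Otherwise $x>0$, and it remains to flip a $(1-y/x)$-coin. A race gives an $r$-coin with $r=y/(x+y)$. Since $2r\le1-\eta/2$, Lemma 1 gives a $2r$-coin, and hence a $(1-2r)$-coin. Racing this coin against the $r$-coin gives the bias $(1-2r)/(1-r)=1-y/x$. As $1-r\ge1/2$, we flip the $r$-coin $O(1/\eta)$ times on average. The expected total is at most $1+x\cdot\frac2{x+y}\cdot O(1/\eta)$. □

**Lemma 3.** *Suppose that a random variable $D$ with $\|D\|_4\le1$ can be drawn using at most $m$ samples. Then a $(\frac12+\frac{ED}{128})$-coin can be flipped at cost $Cm^{3/4}n^{1/4}$. If $D\ge0$, then so can an $\frac{ED}{64}$-coin.*

*Proof.* Let $D\ge0$. Write $D=\sum_{\ell\ge0}2^\ell D_\ell$, where $D_0=D\,\mathbf 1\{D\le1\}$ and $D_\ell=2^{-\ell}D\,\mathbf 1\{2^{\ell-1}<D\le2^\ell\}$ for $\ell\ge1$. Then $D_\ell\in[0,1]$, and $ED_\ell\le16^{1-\ell}$ by Markov's inequality.

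Choose $\ell$ with probability $8^{-\ell}/2$, and output tails with the remaining probability. Given $\ell$, flip a coin of bias $16^\ell ED_\ell/32\le1/2$. By Lemma 1 this takes at most $16^\ell$ draws on average. The resulting bias is $\sum_\ell2^\ell ED_\ell/64=ED/64$, and the cost is at most $\sum_\ell8^{-\ell}\min(16^\ell m,n)\le Cm^{3/4}n^{1/4}$.

For general $D$, choose with equal probability between the coin for $D_+$ and the complement of the coin for $D_-$. □

## 3 A basic exact estimator

Our first estimator uses only the sampled top-k weight and the sampled gap. Let $S_n$ be the multiset of the first $n$ samples. Let $Z_n=\overline W_k(S_n)$, let $\gamma_n$ be the gap of $S_n$, and put
$$b_n=70\sqrt{k/n}\;e^{-\sqrt n\,\gamma_n/10}.$$
The next lemma shows that $b_n$ absorbs the bias of $Z_n$.

**Lemma 4.** *$E[Z_n\mid S_{2n}]\ge Z_{2n}$ and $E[Z_n-b_n\mid S_{2n}]\le Z_{2n}-b_{2n}$.*

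*Proof.* Condition on $S_{2n}$ throughout. We can generate $S_n$ by pairing the $2n$ samples at random and keeping one of each pair according to a fair coin. Let $\xi$ be $\sqrt n$ times the Euclidean distance between the weight vectors of $S_n$ and $S_{2n}$. Given the pairing, $E\xi^2\le1/2$, and changing one coin changes $\xi$ by at most $\sqrt{2/n}$. Hence $\xi$ satisfies (1).

Let $\Delta=Z_n-w(S_n,T_k(S_{2n}))\ge0$. Then $E\Delta=EZ_n-Z_{2n}$, which proves the first inequality. Moreover, $\Delta\le2\sqrt{k/n}\,\xi$, and $\Delta=0$ unless $2\xi\ge\sqrt n\,\gamma_{2n}$. Put $B=\sqrt{k/n}\,e^{-\sqrt n\gamma_{2n}/10}$. Then
$$E\Delta\le2B\,E[\xi e^{\xi/5}]\le2B\,Ee^{\xi}\le7B.$$
Since $\gamma_n\le\gamma_{2n}+2\xi/\sqrt n$, Jensen's inequality gives $Eb_n\ge70e^{-1/5}B$. Also $b_{2n}\le70B/\sqrt2$. Therefore $Eb_n-b_{2n}\ge7B\ge E\Delta$. □

**Theorem 5.** *There is an exactly normal estimator that satisfies $EN=O\big(\sqrt k/(\gamma\epsilon^2)\big)$ on every distribution with $\gamma>0$. It does not need to know $\gamma$.*

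*Proof.* We first flip a coin of bias $x=(1+W)/2$, using the method of [NP05, LKPR11]. Let $n$ range over $n_0,2n_0,4n_0,\dots$, where $n_0=4900k$, so that $0<b_n\le1$. Put
$$\alpha_n=(1+Z_n-b_n)/2,\qquad\beta_n=(1-Z_n)/2.$$
These numbers are nonnegative and sum to $1-b_n/2$. At time $n_0$, output heads with probability $\alpha_{n_0}$, output tails with probability $\beta_{n_0}$, and otherwise continue. At time $2n$, compute $\alpha^*=E[\alpha_n\mid S_{2n}]$ and $\beta^*=E[\beta_n\mid S_{2n}]$ by averaging over the halves of $S_{2n}$. Output heads and tails with respective probabilities
$$\frac{\alpha_{2n}-\alpha^*}{1-\alpha^*-\beta^*}\qquad\text{and}\qquad\frac{\beta_{2n}-\beta^*}{1-\alpha^*-\beta^*},$$
and otherwise continue. These probabilities are nonnegative by Lemma 4, and their sum is less than $1$.

Given $S_n$, the decisions up to time $n$ are independent of the later samples. It follows by induction that, given $S_n$, we have output heads by time $n$ with probability $\alpha_n$ and tails with probability $\beta_n$. Thus the procedure stops almost surely on every $I$, and its bias is $\lim E\alpha_n=x$. By (1), it continues beyond time $n$ with probability $Eb_n/2\le C\sqrt{k/n}\,e^{-\sqrt n\gamma/10}$. Summing over the doubling times shows that a flip takes $O(k+\sqrt k/\gamma)$ samples on average. This is $O(\sqrt k/\gamma)$ because $\gamma\le1/k$.

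Next we use rejection sampling with a Poisson number of flips, as in [BPR06]. Propose $y$ with density proportional to $e^{-y^2/2+y_+}$, and flip the coin $\mathrm{Poisson}(|y|)$ times. Accept if $y>0$ and all flips are heads, or if $y\le0$ and all are tails. The acceptance probability is $e^{xy-y_+}$, so the accepted $y$ has distribution $\mathcal N(x,1)$. A round takes $O(1)$ flips on average and succeeds with probability at least $c$.

Now $2y-1\sim\mathcal N(W,4)$. Average $M=\lceil4/\epsilon^2\rceil$ independent copies, and add independent centered normal noise of variance $\epsilon^2-4/M$. □

Without a gap, this analysis gives only $\Pr\{N>n\}=O(\epsilon^{-2}\sqrt{k/n})$, which corresponds to $k/\epsilon^4$ samples. The next two sections reduce this to $\kappa/\epsilon^2$.

## 4 From approximate to exact estimators

In this section $I$ may range over any family of probability distributions. A *parameter* is a real function of $I$.

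### 4.1 A coin for a parameter

The difficulty in flipping a coin for a parameter $\theta$ is that $\theta$ may be tiny, which leaves no room to correct an overestimate. We therefore add a random positive margin, and subtract its expectation at the end. A test for the size of $\theta$ keeps this expectation within a constant multiple of $\theta$.

**Lemma 6.** *Let $\theta\in[0,1]$ be a parameter. Suppose that there are known $V,U\ge0$ and $K\ge1$ such that, for every $a\in(0,1]$, we have:*

1. *an estimator $X(a)$ that uses at most $V/a^2$ samples and satisfies $\|X(a)-\theta\|_4\le a$;*
2. *a test that uses at most $U/a^{3/2}$ samples, accepts with probability at most $K\theta/a$, and accepts with probability at least $1/K$ if $\theta\ge a$.*

*Then a $c_0\theta$-coin, where $c_0=1/1152$, can be flipped at cost $C_K\big(\sqrt{Vn}+U^{2/3}n^{1/3}\big)$. The constant $C_K$ depends only on $K$.*

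*Proof.* By clipping we may assume that $X(a)\in[0,1]$. Let $a_j=2^{-j}$ and $m_j=EX(a_j)$ for $j\ge0$.

Choose $R=R(K)$ so that a $\mathrm{Binomial}(R,1/K)$ variable is at least $2$ with probability at least $15/16$. *Stage $j$* runs the test for $a_j$ independently $R$ times, and passes if at least two runs accept. Let $J$ be the first stage that passes, with $J=\infty$ and $a_J=0$ if none does. If $\theta>0$ then $J<\infty$ almost surely. Stage $j$ passes with probability at most $(RK\theta/a_j)^2$, so
$$\rho:=Ea_J\le\sum_j\min\{a_j,(RK\theta)^2/a_j\}\le4RK\theta.\tag{3}$$
We also have
$$\theta^4\Pr\{J\ge j\}\le(2a_j)^4.\tag{4}$$
This is trivial if $\theta\le2a_j$. Otherwise, let $i<j$ be the first index with $a_i\le\theta$. Then $\theta\le2a_i$ and $\Pr\{J\ge j\}\le16^{-(j-i)}=(a_j/a_i)^4$, which gives (4).

Using independent samples for the stages and the estimators, define
$$A_j=\frac{\mathbf 1\{J=j\}\,X(a_j)}{3a_j},\qquad D_j=\frac{X(a_{j+1})-X(a_j)}{3a_j}.$$
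Then $\|D_j\|_4\le1$, and (4) gives $\|A_j\|_4\le1$. So Lemma 3 applies to both.

Consider the following coin. Choose $j\ge0$ with probability $a_j/2$. With probability $1/3$, flip an $\frac{EA_j}{64}$-coin. With probability $2/3$, run stages $0,\dots,j$. In that case flip a $(\frac12+\frac{ED_j}{128})$-coin if $J\le j$, and output tails otherwise. The bias of this coin is
$$c_0\sum_j\Big(\Pr\{J=j\}\,m_j+\Pr\{J\le j\}(m_{j+1}-m_j)\Big)+\frac16\sum_ja_j\Pr\{J\le j\}.$$
For every $i$, the series $m_i+\sum_{j\ge i}(m_{j+1}-m_j)$ converges absolutely to $\theta$. Hence the first sum equals $\theta\Pr\{J<\infty\}=\theta$. The second sum equals $2\rho$. So the bias is $c_0\theta+\rho/3$.

We can also flip a $\rho/3$-coin: choose $j$ as before, run stages $0,\dots,j$, and if $J\le j$ output heads with probability $1/3$. By (3), Lemma 2 subtracts the second coin from the first, with an expected number of flips that is bounded in terms of $K$.

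It remains to bound the cost of these two coins. Running stages $0,\dots,j$, or drawing $A_j$ or $D_j$ once, takes at most $5V4^j+2RU2^{3j/2}$ samples. By Lemma 3, each coin has cost at most $C_K$ times
$$\sum_j\min\{2^{-j}n,\;2^{j/2}V^{3/4}n^{1/4}\}+\sum_j\min\{2^{-j}n,\;2^{j/8}U^{3/4}n^{1/4}\}.$$
Each summand is the minimum of a decreasing and an increasing geometric sequence. Each sum is therefore at most a constant times the value at which the two sequences cross. These values are $\sqrt{Vn}$ and $U^{2/3}n^{1/3}$. □

### 4.2 A normal variable for a parameter

**Theorem 7.** *Let $\omega$ be a parameter. Suppose that for every $a\in(0,1]$ there is an estimator $X(a)$ that uses at most $V/a^2$ samples and satisfies*
$$E\exp\big((X(a)-\omega)^2/a^2\big)\le2\tag{5}$$
*on every $I$. Then there is a procedure of cost $C\sqrt{Vn}$ whose output has distribution $\mathcal N(\omega,1)$ on every $I$.*

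*Proof.* We use rejection sampling. The proposal $y$ is $X(1)$ plus independent noise with density $\frac12e^{-|z|}$. Its density is
$$\tfrac12e^{-|y-\omega|}\,r(y),\qquad\text{where}\quad r(y)=Ee^{|y-\omega|-|y-X(1)|}.$$
By (5), $Ee^{|X(1)-\omega|}\le2e^{1/4}<3$. Together with Jensen's inequality, this gives $1/3\le r(y)\le3$. For a fixed $y$, put $v=\big||y-\omega|-1\big|$ and define two parameters in $[0,1]$:
$$\theta_1=e^{-v^2/2},\qquad\theta_2=\frac1{3r(y)}.$$
We accept $y$ if a $c_0\theta_1$-coin and a $c_0\theta_2$-coin, flipped on fresh samples, both show heads. The density of proposing and accepting $y$ is
$$\tfrac12e^{-|y-\omega|}\,r(y)\cdot c_0^2\theta_1\theta_2=\frac{c_0^2}{6\sqrt e}\,e^{-(y-\omega)^2/2}.$$
Thus the output is $\mathcal N(\omega,1)$, and the expected number of rounds is an absolute constant.

We now verify the hypotheses of Lemma 6 for $\theta_1$ and $\theta_2$, uniformly in $y$, with $K=67$ and with $CV$ in place of both $V$ and $U$. In its first hypothesis, an error of $Ca$ suffices, since we can rescale $a$.

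*The parameter $\theta_1$.* It is a 1-Lipschitz function of $\omega$, so substituting $X(a)$ for $\omega$ gives the estimator. For the test, let $b=\sqrt{2\ln(1/a)}$ and $\eta=1/(1+b)$. Compute $\hat v=\big||y-X(\eta)|-1\big|$ and accept if $\hat v\le b+\eta$. This uses at most $V(1+b)^2\le CVa^{-3/2}$ samples, and (5) gives $\Pr\{|\hat v-v|\ge t\eta\}\le2e^{-t^2}$.

If $\theta_1\ge a$ then $v\le b$, so the test accepts with probability at least $1-2/e$. In general, let $t\ge0$ be the least number with $v\le b+(1+t)\eta$. The test accepts with probability at most $2e^{-t^2}$, and
$$\ln\frac a{\theta_1}=\frac{v^2-b^2}2\le(1+t)+\frac{(1+t)^2}2\le t^2+\frac72.$$
So it accepts with probability at most $2e^{7/2}\theta_1/a\le67\theta_1/a$.

*The parameter $\theta_2$.* Since $\theta_2\ge1/9$, the test can always accept. To estimate $r(y)$, multiply $e^{|y-X(a)|}$ by the average of $\lceil a^{-2}\rceil$ fresh copies of $e^{-|y-X(1)|}$. This uses at most $3V/a^2$ samples. The result equals $QQ'$, where $Q=e^{|y-X(a)|-|y-\omega|}$ and $Q'$ is the average of the corresponding copies of $e^{|y-\omega|-|y-X(1)|}$.

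By (5), $\|Q-1\|_4\le Ca$. The terms of $Q'$ are independent, with mean $r(y)$ and bounded fourth moment, so $\|Q'-r(y)\|_4\le Ca$. As $Q$ and $Q'$ are independent, $\|QQ'-r(y)\|_4\le Ca$. Finally, clip the estimate to $[1/3,3]$ and apply the map $r\mapsto1/(3r)$, which is 3-Lipschitz there.

By Lemma 6, a round has cost $V+C(\sqrt{Vn}+V^{2/3}n^{1/3})$. This is $O(\sqrt{Vn})$ for $n\ge V$. For $n<V$, the bound $E\min(N,n)\le\sqrt{Vn}$ is trivial. □

For example, consider the largest coordinate mean of a random vector in $[0,1]^d$. Hoeffding's inequality and Theorem 7 give an estimator of it with error exactly $\mathcal N(0,\epsilon^2)$ and with $\Pr\{N>n\}=O\big(\sqrt{\ln(2d)/(\epsilon^2n)}\big)$.

## 5 The optimal estimator for the top-k weight

By (2), the sampled top-k weight satisfies the hypothesis of Theorem 7 for $\omega=W/\epsilon$, with $V=O(k/\epsilon^2)$. To save the factor $L$, we smooth the identity
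$$W=\min_{\tau\ge0}\Big\{k\tau+\sum_i(p_i-\tau)_+\Big\}.$$
Throughout this section $s\ge\kappa$ is an integer, and
$$\sigma=\sqrt{\kappa/s}\le1,\qquad h=\sigma/k,\qquad\Omega^2=sL/20=k/(20\sigma^2).$$

### 5.1 Smoothing

Let $\zeta$ have density proportional to $(\sin(z/4)/z)^4$. This density is even, has a finite second moment, and is an entire function of exponential type $1$. For $0<\tau\le3/k$, put
$$H(x)=\Pr\{|x+\zeta/\Omega|>\sqrt\tau\}.$$
The function $1-H$ is the convolution of the density of $\zeta/\Omega$ with the indicator of $[-\sqrt\tau,\sqrt\tau]$. So $H$ is an even entire function of exponential type at most $\Omega$, and it is bounded by $1$ on the real line. Such a function satisfies [Boa54, Theorem 6.2.4]
$$|H(z)|\le e^{\Omega|\operatorname{Im}z|}.\tag{6}$$
Since $H$ is even, $H(\sqrt z)$ is entire. Define
$$\phi_\tau(z)=\int_0^zH(\sqrt u)\,du,\qquad F(\tau)=k\tau+\sum_i\phi_\tau(p_i).$$

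**Lemma 8.** *For $0<\tau\le3/k$ we have $F(\tau)\ge W-C\sigma$. If $p_k+h\le\tau\le p_k+2h$, then also $F(\tau)\le W+C\sigma$.*

*Proof.* For $u\ge0$,
$$|H(\sqrt u)-\mathbf 1\{u>\tau\}|\le\Pr\{|\zeta|\ge\Omega|\sqrt u-\sqrt\tau|\}.\tag{7}$$
The set of $u\ge0$ with $|\sqrt u-\sqrt\tau|\le x$ has length at most $4x\sqrt\tau+x^2$. Integrating (7) therefore gives, for all $p\ge0$,
$$|\phi_\tau(p)-(p-\tau)_+|\le4\sqrt\tau\,E|\zeta|/\Omega+E\zeta^2/\Omega^2\le Ch.$$
It follows that $k\tau+\sum_{i\le k}\phi_\tau(p_i)$ is within $C\sigma$ of $\sum_{i\le k}\max(p_i,\tau)$. This sum is at least $W$, and the remaining terms of $F$ are nonnegative. This proves the first claim.

Now let $p_k+h\le\tau\le p_k+2h$, so that $\tau\le3/k$ and $\sum_{i\le k}\max(p_i,\tau)\le W+2\sigma$. For $p\le p_k$, (7) and Chebyshev's inequality give
$$\phi_\tau(p)\le\frac{E\zeta^2}{\Omega^2}\int_0^p\frac{4\tau\,du}{(\tau-u)^2}=\frac{4E\zeta^2}{\Omega^2}\cdot\frac p{\tau-p}\le C\sigma p.$$
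So the items with $i>k$ contribute at most $C\sigma$ in total. □

### 5.2 Estimating the smoothed weight

Draw a $\mathrm{Poisson}(s)$ number of samples, so that the item counts $M_i\sim\mathrm{Poisson}(sp_i)$ are independent. Define
$$\hat\phi_\tau(m)=\sum_{r=0}^m\phi_\tau^{(r)}(0)\binom mr s^{-r},\qquad\hat F(\tau)=k\tau+\sum_i\hat\phi_\tau(M_i).$$
Unseen items contribute nothing, since $\hat\phi_\tau(0)=0$.

**Lemma 9.** *$E\hat F(\tau)=F(\tau)$ and $\operatorname{Var}\hat F(\tau)\le4(2k)^{0.1}/s$.*

*Proof.* Drop the subscript $\tau$, and let $M\sim\mathrm{Poisson}(sp)$ with $p>0$. The falling factorials of $M$ satisfy
$$E(M)_i=(sp)^i,\qquad E(M)_i(M)_j=\sum_r\binom ir\binom jr r!\,(sp)^{i+j-r}.$$
Applying these identities to the Taylor series of $\phi$ gives
$$E\hat\phi(M)=\phi(p),\qquad\operatorname{Var}\hat\phi(M)=\sum_{r\ge1}\frac{(p/s)^r}{r!}\,\phi^{(r)}(p)^2.$$
The rearrangements converge absolutely, because (6) and Cauchy's estimate show that the sequence $\phi^{(r)}(0)$ is bounded.

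Let $G$ be a standard complex Gaussian, so that $EG^i\bar G^j=i!\,\mathbf 1\{i=j\}$. The variance above equals $E|\phi(p+\sqrt{p/s}\,G)-\phi(p)|^2$. For $z$ on the segment between these two arguments, choose the square root with nonnegative real part. Then
$$|\operatorname{Im}\sqrt z|\le|\sqrt z-\sqrt p|\le|z-p|/\sqrt p\le|G|/\sqrt s.$$
By (6), $|\phi'(z)|\le e^{\Omega|G|/\sqrt s}$ on the segment. Since $|G|^2$ is a standard exponential variable,
$$\operatorname{Var}\hat\phi(M)\le\frac ps\,E\big[|G|^2e^{2\Omega|G|/\sqrt s}\big]\le\frac ps\,e^{2\Omega^2/s}\,E\big[|G|^2e^{|G|^2/2}\big]=\frac{4p}s(2k)^{0.1}.$$
Summing over the items completes the proof. □

**Lemma 10.** *There is an estimator $\hat W$ that uses at most $3s$ samples and satisfies $\Pr\{|\hat W-W|>t\sigma\}\le Ce^{-t^2/180}$ for all $t\ge0$.*

*Proof.* Draw a sample $S$ of size $s$, and let $q$ be its $k$th largest sample weight. Let $\mathcal G$ consist of the multiples of $h$ in $(0,3/k]$ that lie within $k^{0.1}/\sqrt s+2h$ of $q$. This set is nonempty and has at most $2k^{0.6}\sqrt L+5$ points. By (1), $|q-p_k|\le k^{0.1}/\sqrt s$ except with probability $k^{-0.2}$. When this holds, $\mathcal G$ meets $[p_k+h,p_k+2h]$.

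Compute $W'=\min_{\tau\in\mathcal G}\hat F(\tau)$ from a fresh Poisson sample. If the Poisson size exceeds $2s$, set $W'=0$ without drawing the sample. This has probability at most $1/s\le L/k$. By Lemma 9, each fixed $\tau$ satisfies $\Pr\{|\hat F(\tau)-F(\tau)|>\sigma\}\le CLk^{-0.9}$. Lemma 8 and a union bound give an absolute constant $C_1$ with
$$\Pr\{|W'-W|>C_1\sigma\}\le k^{-0.2}+L/k+CL^{3/2}k^{-0.3}\le Ck^{-0.2}.$$

Let $\hat W$ be the point nearest to $W'$ in the interval $\overline W_k(S)\pm2\sigma\sqrt L$. Since $\sigma\sqrt L=\sqrt{k/s}$, (2) shows that this interval contains $W$ except with probability $2e^{-2k}$. Hence
$$\Pr\{|\hat W-W|>C_1\sigma\}\le Ce^{-L/5},$$
which proves the claim for $C_1\le t\le6\sqrt L$. For $t>6\sqrt L$, an error above $t\sigma$ forces $|\overline W_k(S)-W|>\sqrt{k/s}+t\sigma/2$. By (2), this has probability at most $2e^{-\kappa t^2/2}$. For $t<C_1$ the claim holds once $C$ is large enough. □

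**Theorem 11.** *For every $k\ge1$ and $\epsilon\in(0,1]$ there is an exactly normal estimator of the top-k weight such that, for every distribution and every $n$,*
$$\Pr\{N>n\}\le C\sqrt{\frac k{\epsilon^2\,n\ln(2k)}}.$$

*Proof.* Integrating the bound of Lemma 10 gives $E\exp\big((\hat W-W)^2/(C_2\sigma)^2\big)\le2$ for an absolute constant $C_2\ge1$. With $s=\lceil C_2^2\kappa/(a\epsilon)^2\rceil$, the estimator $X(a)=\hat W/\epsilon$ satisfies (5) for $\omega=W/\epsilon$, with $V=O(\kappa/\epsilon^2)$. Apply Theorem 7 and multiply its output by $\epsilon$. □

## 6 Top-k versus proportion queries

A top-k coin allows any exact method for proportions to be applied unchanged to the top-k weight. To build one we need tests for both $W$ and $1-W$. Split-sample validation, which is biased down, supplies the first. The sampled top-k weight, which is biased up, supplies the second.

**Theorem 12.** *There is a top-k coin such that, for every distribution and every $n$,*
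$$\Pr\{N>n\}\le C\big(\sqrt{\kappa/n}+(k/n)^{2/3}\big).$$
*For $n\ge kL^3$ this bound is $O(\sqrt{\kappa/n})$.*

*Proof.* We apply Lemma 6 to $W$ and to $1-W$. Lemma 10 supplies the estimators, with $V=O(\kappa)$.

For the tests we use the following case of the theorem of Li, Long and Srinivasan [LLS01]. For a class of VC dimension at most $k$ and for $\nu\in(0,1]$, a sample $S$ of size $O(k\nu^{-1}\ln(2/\nu))$ satisfies, with probability at least $3/4$,
$$|w(S,A)-w(A)|\le\tfrac13\big(\nu+w(S,A)+w(A)\big)\quad\text{for all $A$ in the class.}$$
Apply this with $\nu=a/2$ to the sets of at most $k$ items, and also to their complements. We get a sample $S$ of size $O(k/a^{3/2})$ that is *good* with probability at least $1/2$, in the following sense. For every $A$ in either class, each of $w(A)$ and $w(S,A)$ is at least half of the other minus $a/8$.

The test for $W$ draws $\lceil1/a\rceil$ more samples and accepts if one of them lies in $T_k(S)$. Since $w(T_k(S))\le W$, it accepts with probability at most $2W/a$. If $W\ge a$ and $S$ is good, then $\overline W_k(S)\ge3a/8$, and so $w(T_k(S))\ge a/16$. Thus for $W\ge a$ the test accepts with probability at least $(1-e^{-1/16})/2>1/34$.

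The test for $1-W$ accepts with probability $\min\{1,(1-\overline W_k(S))/a\}$. Since $E\overline W_k(S)\ge W$, it accepts with probability at most $(1-W)/a$. If $1-W\ge a$, the complement of $T_k(S)$ has weight at least $a$, so a good $S$ has $1-\overline W_k(S)\ge3a/8$. The test then accepts with probability at least $3/16$.

Lemma 6, with $U=O(k)$ and $K=34$, gives a $c_0W$-coin and a $c_0(1-W)$-coin. Their race is a $W$-coin and takes $2/c_0$ flips on average. □

## 7 Lower bounds

We treat both problems together by considering a procedure that outputs heads with probability $g(W)$, for a smooth function $g$. For a top-k coin, $g(x)=x$. For an exactly normal estimator, we output heads if the estimate exceeds a threshold $x_0$ of our choice, and then $g'(x_0)=1/(\epsilon\sqrt{2\pi})$.

### 7.1 The tail of the sample size

As in [HNP11], we split the probability of heads according to the running time. We test the pieces against mixtures with matching moments, a method of [LNS99, CL11].

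Let $d=\lceil\log_2k\rceil+1$. There are probability measures $\mu_0,\mu_1$ on $[-1,1]$ that have the same moments up to order $d$ and satisfy
$$\int|x|\,d\mu_1-\int|x|\,d\mu_0\ge c/d.\tag{8}$$
This is the dual form of Bernstein's lower bound for the polynomial approximation of $|x|$; see [CL11]. For $x\in[-1,1]^k$, let $p(x)$ be the distribution on $2k$ items with weights $(1\pm x_i)/(2k)$. Its top-k weight is $\frac12+\frac1{2k}\sum_i|x_i|$. For a function $u$ of the distribution and for $t\in(0,1]$, put
$$\Lambda_t(u)=E_{x\sim\mu_1^k}\,u(p(tx))-E_{x\sim\mu_0^k}\,u(p(tx)).$$

**Lemma 13.** *Let $u$ be a homogeneous polynomial of degree $n\ge1$ in $2k$ variables. Suppose that its coefficients are nonnegative and that $u\le B$ on the probability simplex. Then*
$$|\Lambda_t(u)|\le B\min\{1,\;4e\,nt^2/(dk)\}.$$

*Proof.* Let $q=\sqrt{ent^2/(dk)}$. Since $0\le u\le B$ on the simplex, we may assume that $q<1/2$.

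Fix all coordinates of $x$ but one, and replace that one by a complex number $z$. Since $|1+z|+|1-z|\le2+|z|^2$, the absolute values of the $2k$ weights sum to at most $1+|z|^2/(2k)$. Homogeneity and the signs of the coefficients then give $|u|\le Be^{n|z|^2/(2k)}$. By Cauchy's estimate on the circle $|z|^2=rk/n$, the coefficient of $z^r$ has absolute value at most $B(en/(rk))^{r/2}$.

The first $d$ moments of $\mu_0$ and $\mu_1$ agree. So changing the distribution of one coordinate from $\mu_0$ to $\mu_1$ changes $Eu(p(tx))$ by at most $2B\sum_{r>d}q^r\le4Bq^{d+1}$. Changing the $k$ coordinates one at a time gives
$$|\Lambda_t(u)|\le4kBq^{d+1}\le4Bq^2\cdot k2^{1-d}\le4Bq^2.\qquad\square$$

**Theorem 14.** *Every exactly normal estimator satisfies*
$$\limsup_{n\to\infty}\;\sqrt n\,\sup_I\Pr\{N>n\}\ge c\sqrt\kappa/\epsilon.$$
*For every top-k coin the left side is at least $c\sqrt\kappa$. Both bounds hold even if $I$ is restricted to $2k$ known items.*

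*Proof.* Take $x_0=1/2$. Suppose that $\Pr\{N>n\}\le A/\sqrt n$ for all $n\ge n_0$ and all distributions on the $2k$ items. Let $n_j=4^jn_0$, and define
$$u_0=\Pr\{\text{heads},\,N\le n_0\},\qquad u_j=\Pr\{\text{heads},\,n_{j-1}<N\le n_j\}\quad(j\ge1).$$
Summing over the sequences of $n_j$ samples shows that $u_j$ is a homogeneous polynomial of degree $n_j$ with nonnegative coefficients. Also $g(W)=\sum_ju_j$, and $u_j\le2A/\sqrt{n_j}$ for $j\ge1$. With $n_*=dk/(4et^2)$, Lemma 13 gives
$$|\Lambda_t(g(W))|\le\frac{n_0}{n_*}+\sum_{j\ge1}\frac{2A}{\sqrt{n_j}}\min\Big\{1,\frac{n_j}{n_*}\Big\}\le\frac{n_0}{n_*}+\frac{8A}{\sqrt{n_*}}=O(t^2)+\frac{16\sqrt e\,At}{\sqrt{dk}}.$$
On the other hand, (8) gives $\Lambda_t(g(W))\ge c\,g'(1/2)\,t/d-o(t)$ as $t\to0$. Dividing by $t$ and taking the limit yields $A\ge c\,g'(1/2)\sqrt{k/d}$. Since $d=O(L)$, both claims follow. □

### 7.2 The expected sample size

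**Theorem 15.** *Every exactly normal estimator, and every top-k coin, has $EN=\infty$ on every distribution with a tie.*

*Proof.* Let $I$ have a tie, and suppose that $EN<\infty$ on $I$. Take $x_0=W$, so that $g'(W)>0$. For $|t|\le p_k/2$, obtain $I_t$ by giving items $k$ and $k+1$ the weights $p_k+t$ and $p_k-t$. The top-k weight of $I_t$ is $W+|t|$, and the Kullback–Leibler divergence $\mathrm{KL}(I\|I_t)$ is $O(t^2)$.

Let $P_t$ be the distribution of a complete run of the procedure on $I_t$. By Wald's identity, $\mathrm{KL}(P_0\|P_t)=EN\cdot\mathrm{KL}(I\|I_t)\le M^2t^2$ for some finite $M$. The squared Hellinger distance is at most the divergence, so every event $\mathcal E$ satisfies $|\sqrt{P_t(\mathcal E)}-\sqrt{P_0(\mathcal E)}|\le M|t|$. Hence
$$|P_t(\mathcal E)-P_0(\mathcal E)|\le2M|t|\sqrt{P_0(\mathcal E)}+M^2t^2.\tag{9}$$

Let $f(t)=P_t\{\text{heads}\}=g(W+|t|)$. Then
$$f(t)+f(-t)-2f(0)=2g'(W)|t|+o(t).$$
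For fixed $n$, the probability $P_t\{\text{heads},N\le n\}$ is a polynomial in $t$, so it contributes $O(t^2)$ to the left side. Apply (9) to the remaining event $\{\text{heads},N>n\}$ and let $t\to0$. We obtain $g'(W)\le2M\sqrt{P_0\{N>n\}}$. Letting $n\to\infty$ gives a contradiction. □

## 8 Conclusion and future directions

With a random number of samples, the error of a top-k estimate can be given the same normal distribution on every data set. The price is a sample size whose worst-case tail has order $\sqrt{\kappa/(\epsilon^2n)}$. Among distributions with at least $k$ items of positive weight, ties are exactly what rules out a finite expected sample size.

Two gaps remain. First, the optimal tail and the finite expectation come from different procedures, and we do not know whether one procedure can have both. Second, our constants are large and we have not studied running time, so a practical implementation would need further work. It would also be interesting to treat the all-prefix version of the problem in [CGK08], and to find the cost of an exactly normal vector centered at the top-$i$ weights for all $i\le k$.
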